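# When does communication change the tails of Local-SGD with large step size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local-SGD lets workers run SGD separately and average their models from time to time. Its communication trade-offs have mostly been studied through the mean error. We study instead the exponential rate at which the probability of a fixed error decays, for the Polyak–Ruppert average and strongly convex sample losses. *One-shot averaging* and *mini-batch averaging* have exactly the same exponent, for any number of workers, and no communication schedule has a better one. Intermediate schedules can be worse than both. A deterministic schedule keeps the optimal exponent on every problem if and only if a vanishing fraction of its steps lies in phases of length $\Theta(1/\eta)$, where $\eta$ is the step size. At this critical length we determine the exponent, and show that it has a phase transition which occurs for logistic regression but never for least squares. An adaptive rule restores the optimal exponent with almost surely finitely many extra rounds.

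## 1 Introduction

Let $F(w)=\mathbb E f(w,\xi)$ be a strongly convex function, known only through the gradients $g(w,\xi)$ of sampled losses. Stochastic gradient descent (SGD) iterates
$$w_k=w_{k-1}-\eta_k\,g(w_{k-1},\xi_k).$$
With large steps $\eta_k\propto k^{-\alpha}$, $\alpha\in(1/2,1)$, the average of the iterates has the optimal asymptotic variance (Polyak and Juditsky, 1992).

With $P$ workers, one must also decide when to average their models. One-shot averaging (**OSA**) does so once, mini-batch averaging (**MBA**) does so at every step, and Local-SGD covers the choices in between. Patel and Dieuleveut (2019) bound the mean squared error of all three. For fixed $P$, their bounds for OSA and MBA share the same leading term, while the remaining terms favor MBA. Local-SGD recovers the MBA bound under conditions that cap the phases at $1/(\mu\eta P)$ steps, where $\mu$ is the strong convexity constant.

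These results describe a typical run. After $T$ gradients, a run misses a fixed tolerance with probability about $e^{-cT}$, and the mean squared error does not determine $c$. We ask: *how does this exponent depend on when the workers communicate?* One might expect it to improve steadily from OSA to MBA. In fact the two extremes tie, and the phases of length $\Theta(1/\eta)$ between them can lose.

Our contributions are as follows.

1) OSA and MBA satisfy the same large deviation principle, however fast $P$ grows. No schedule, even a data-dependent one, has lighter tails.

2) We give a necessary and sufficient condition for a deterministic schedule to keep this exponent. When it fails, Local-SGD can make errors that OSA and MBA make for no sequence of samples.

3) We determine the exponent for phases of length $\tau/\eta$. It is optimal below a threshold, and logistic regression shows that the threshold is sharp up to a constant.

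4) A test that each worker performs locally removes the loss.

Section 2 gives the setting, related work and assumptions. Section 3 treats general schedules and Section 4 the critical ones. Proofs are in the Appendix.

## 2 Algorithms and setting

### 2.1 Local-SGD algorithm

Each of $P$ workers makes $n$ steps, so $T=nP$. All start at $w_{p,0}=w_0$. Communication takes place at steps $k_1<\dots<k_C=n$, and we set $k_0=0$. The update is
$$
w^-_{p,k}=w_{p,k-1}-\eta_k\,g(w_{p,k-1},\xi_{p,k}),\qquad
w_{p,k}=\begin{cases}\frac1P\sum_q w^-_{q,k}&\text{if }k\in\{k_1,\dots,k_C\},\\ w^-_{p,k}&\text{otherwise.}\end{cases}\tag{1}
$$
The output is the Polyak–Ruppert average $\bar w=\frac1T\sum_{p=1}^P\sum_{k=1}^n w_{p,k-1}$.

Unless it is called deterministic, a schedule may be *adaptive*: the decision to communicate at step $k$ may depend on all samples up to that step.

Phase $t$ has $N^t=k_t-k_{t-1}$ steps and *duration* $\tau_t=\sum_{k_{t-1}<k\le k_t}\eta_k$. The relevant summary of a schedule will be
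$$\Delta=\sum_{t=1}^C\frac{N^t}{n}\,\min\Big(\tau_t,\frac1{\tau_t}\Big).$$
Thus $\Delta\to0$ exactly when, for every $A>1$, the fraction of steps in phases with $\tau_t\in[1/A,A]$ tends to zero.

**Link with classical algorithms.** MBA is the case $C=n$, and OSA is the case $C=1$.

### 2.2 Related Work

**Local-SGD.** Besides Patel and Dieuleveut (2019), bounds in expectation are given by Stich (2019), Woodworth et al. (2020) and Spiridonoff et al. (2021). Glasgow et al. (2022) and Mangold et al. (2025) analyze the bias caused by local steps. Li et al. (2022) and Bonnerjee et al. (2025) prove Gaussian approximations, which concern errors of order $T^{-1/2}$.

**Tail bounds.** Fathi and Frikha (2013) and Fan et al. (2022) prove concentration inequalities for averaged stochastic approximation. Zhu et al. (2026) give high-probability bounds for batched and federated SGD. Such bounds do not identify the exponent. Gürbüzbalaban et al. (2022) study a different regime, the polynomial tails of decentralized SGD with a fixed step.

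**Large deviations.** Path-level principles for stochastic approximation with decreasing steps go back to Kushner (1984); see Hult et al. (2025), and Azizian et al. (2024) for constant steps. Slaoui (2013) treats an averaged kernel regression recursion. The closest work is Bajović et al. (2022). They bound the exponent of the last iterate of serial SGD with steps $a/k$, and determine it for quadratics. We know of no earlier work on how the exponent of $\bar w$ depends on the communication schedule.

**Borrowed tools.** We use the entropy representation of Dupuis and Ellis (1997), an analogue of Mañé's potential (Contreras and Iturriaga, 1999), and the ghost sequence used by Stich and by Patel and Dieuleveut. One example relies on the balancedness invariant of linear networks (Du et al., 2018). Our adaptive rule is a form of dynamic averaging (Kamp et al., 2018).

### 2.3 Assumptions

Let $K\subset\mathbb R^d$ be a compact convex set of diameter $R$ that contains $w_0$.

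**A1 (Strong convexity and regularity).** Each $f(\cdot,\xi)$ is $C^3$ near $K$. On $K$, it satisfies $\mu\,\mathrm{Id}\preceq f''\preceq L\,\mathrm{Id}$ with $\mu>0$, and $\|f'''\|\le M$.

**A2 (Invariant set).** For all $w\in K$ and all $\xi$, we have $w-\frac1{2L}g(w,\xi)\in K$.

**A3 (Oracle).** The $\xi_{p,k}$ are i.i.d. with law $\rho$ on a Polish space, and $f$ is measurable.

Then $F'$ has a unique zero $w^\star$ in $K$, and $B:=\sup_{w\in K,\xi}\|g(w,\xi)\|\le2LR$.

If A1 holds on $\mathbb R^d$ and $g(w^\star,\cdot)$ is bounded, every large enough ball around $w^\star$ satisfies A2. This covers $\ell_2$-regularized least squares and logistic regression with bounded data. Our assumptions are stronger than those of Patel and Dieuleveut, who require strong convexity only of $F$.

**Learning rate.** We assume $\frac1{2L}\ge\eta_1\ge\dots\ge\eta_n>0$, and set
$$\varepsilon=\frac1n\sum_{k=1}^n\eta_k+\frac1{n\eta_n}.$$
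Limits are taken as $n\to\infty$ with the problem fixed and $\varepsilon\to0$. The steps, the schedule and $P$ may all depend on $n$. This includes the *finite horizon* setting (constant $\eta\to0$ with $n\eta\to\infty$) and the *on-line* setting ($\eta_k=c_\eta k^{-\alpha}$, $0<\alpha<1$). Both OSA and MBA have $\Delta\le\varepsilon$.

## 3 Main Results

We say that $\bar w$ *has exponent* $I$ if, for all open sets $\mathcal U$ and closed sets $\mathcal V$,
$$\liminf\tfrac1T\log\mathbb P(\bar w\in\mathcal U)\ge-\inf_{\mathcal U}I,\tag{L}$$
$$\limsup\tfrac1T\log\mathbb P(\bar w\in\mathcal V)\le-\inf_{\mathcal V}I.\tag{U}$$
A larger exponent means lighter tails.

**Sketch of the proof.** A large error occurs when the samples look as if they came from another law $\nu$. This costs the relative entropy $H(\nu)=\mathrm{KL}(\nu\,\|\,\rho)$ per sample, and it changes the mean gradient to $G(x,\nu)=\int g(x,\xi)\,\nu(d\xi)$. On the time scale $s=\sum\eta_k$, a worker then follows
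$$\dot x_s=-G(x_s,\nu_s).\tag{2}$$

A *control* is a piecewise constant map $s\mapsto\nu_s$ with finite entropies. By contraction, a control on $[0,S]$ has a unique solution in $K$ with $x_S=x_0$, which we call an *orbit*. Its mean position and mean cost are $m=\frac1S\int_0^Sx_s\,ds$ and $c=\frac1S\int_0^SH(\nu_s)\,ds$. Define
$$\Lambda(\theta)=\sup_{\text{orbits}}\{\langle\theta,m\rangle-c\},\qquad I(x)=\sup_\theta\{\langle\theta,x\rangle-\Lambda(\theta)\}.\tag{3}$$
The function $I$ depends only on the losses and on $\rho$. It vanishes at $w^\star$, and $I(x)\ge\mu^2\|x-w^\star\|^2/(2B^2)$.

If all workers follow the same control, averaging does nothing. This gives (L) for every schedule. For (U), we construct a potential that bounds what one worker can gain, and we measure how much averaging can raise it.

### 3.1 Results for MBA and OSA

**Theorem 1 (No schedule beats one-shot averaging).** *Under A1–A3, (L) holds with the function $I$ of (3) for every sequence of worker counts and schedules. Both OSA and MBA have exponent $I$.*

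**Interpretation.** No relation between $P$ and $n$ is needed, in contrast with the mean squared error bounds. Under OSA, an error can be produced by a fraction of the workers. Under MBA, the same error can be produced during the same fraction of the time. The Polyak–Ruppert average weights these two scenarios equally, and their costs are equal.

### 3.2 Tails of Local-SGD

Write
$$\Lambda_n(\theta)=\frac1T\log\mathbb E\,e^{T\langle\theta,\bar w\rangle},\qquad\theta_0=\frac{\mu^3}{2\mu LB+MB^2}.$$
Our upper bounds are non-asymptotic, with constants independent of $P$ and $d$.

**Proposition 2 (Exponential moments).** *Under A1–A3, there is $c_0=c_0(\mu,L,M,R)$ such that*
$$\Lambda_n(\theta)\le\Lambda(\theta)+c_0\|\theta\|\,(\sqrt\varepsilon+\mathcal E),$$
*where one may take:*

- *(a) $\mathcal E=\Delta$, if the schedule is deterministic;*
- *(b) $\mathcal E=0$, if all the losses are quadratic;*
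- *(c) $\mathcal E=0$, if $\|\theta\|\min(1,\mu\tau_t)\le\theta_0$ for every phase of every run;*
- *(d) $\mathcal E=\frac1n\sum_kr_k$, if for each $k$ the points $w_{1,k},\dots,w_{P,k}$ always lie in some ball of deterministic radius $r_k$.*

By (b) and Theorem 1, regularized least squares has exponent $I$ under every schedule. By (a), a deterministic schedule shifts the Chernoff bound for any half-space by at most $c_0\Delta+o(1)$. A shift of this order does occur, already for a two-layer linear model.

**Proposition 3 (Errors that only Local-SGD makes).** *Let $0<\sigma\le10^{-3}$, let $\xi$ be uniform on $\{-1,1\}$, and for $w=(a,b)$ let*
$$f(w,\xi)=\tfrac12(ab-\sigma\xi)^2+100\sigma^2(b-\log b),\qquad K=[-2\sigma,2\sigma]\times[\tfrac12,2].$$
*Then A1–A3 hold with $L=5$, and $w^\star=(0,1)$. Write $\bar w=(\bar a,\bar b)$, and consider deterministic schedules with $P\ge2$.*

- *(i) If $\Delta\to0$, then $\bar b\to1$ uniformly over all values of the samples.*
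- *(ii) If $\liminf\Delta\ge\Delta_0>0$, then for $0<r\le10^{-5}\Delta_0$,*
$$\liminf\tfrac1T\log\mathbb P(\bar b>1+r)\ge-10^5\,r/\Delta_0.$$

For large $n$, OSA and MBA are therefore within $3\sigma$ of $w^\star$ with certainty. The bound in (ii) does not depend on $\sigma$. Taking $r=3\sigma$ small, the event $\|\bar w-w^\star\|>r$ is impossible for OSA and MBA, yet has an arbitrarily small exponent for Local-SGD.

**Theorem 4 (Schedules with the optimal exponent).** *Fix $L$ and a sequence of step sizes, worker counts $P\ge2$ and deterministic schedules. Then $\bar w$ has exponent $I$ on every problem satisfying A1–A3 with this $L$ if and only if $\Delta\to0$.*

**Interpretation.** The workers sample from the same law, but by chance they can look heterogeneous. They then suffer the client drift known from federated learning (Karimireddy et al., 2020). Short phases leave the workers no time to separate, and long phases give too few rounds for the drift to accumulate.

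With $\eta_k\propto k^{-\alpha}$ and $C$ phases of equal duration, we have $\Delta\asymp\min(n^{1-\alpha}/C,\;C/n^{1-\alpha})$. So both $C\ll n^{1-\alpha}$ and $C\gg n^{1-\alpha}$ are optimal on every problem, and $C\asymp n^{1-\alpha}$ is not.

## 4 Main results: critical schedules

Fix $P$ and $\tau\in(0,\infty)$. We call a deterministic schedule *$\tau$-critical* in either of two cases:

- finite horizon: the phases have a common length $N$, with $\eta N\to\tau$;
- on-line: the rounds form a fixed infinite sequence, with $\tau_t\to\tau$.

In both cases the last phase is cut at step $n$. The cap of Patel and Dieuleveut corresponds to $\tau=1/(\mu P)$.

In a *continuous phase*, $P$ solutions of (2) leave a common point, each with its own control, and are averaged after time $\tau$. A *cycle* is a finite sequence of such phases that returns to its starting point. Let $m$ and $c$ be its position and cost, averaged over time and workers. Define $\Lambda_{P,\tau}$ and $I_{P,\tau}$ as in (3), with cycles in place of orbits.

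**Theorem 5 (Critical exponent).** *Under A1–A3, a $\tau$-critical schedule has exponent $I_{P,\tau}\le I$, and*
$$0\le\Lambda_{P,\tau}(\theta)-\Lambda(\theta)\le c_0\|\theta\|\min(\tau,1/\tau).$$
*Moreover, $I_{P,\tau}(x)=I(x)$ whenever $I$ has a subgradient $\theta$ at $x$ with $\|\theta\|\min(1,\mu\tau)\le\theta_0$. If $g(w^\star,\xi)$ has an invertible covariance, this holds on a neighborhood of $w^\star$ that does not depend on $P$ or $\tau$.*

The covariance in Proposition 3 has rank one, which is why the loss there reaches arbitrarily small errors. The next example has non-degenerate noise.

**Proposition 6 (Logistic regression).** *Let $f(w,\xi)=\frac12w^2+\log(1+e^{-\xi w})$ and $w_0=0$, where $\xi=A$ with probability $q$ and $\xi=-1$ otherwise. Let $x_0=-1/4$. There are constants $A,\theta_1>0$ with the following property. For every $\theta>0$, there is a $q$ such that $w^\star<x_0$, $\theta\in\partial I(x_0)$, and*
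$$I_{P,\tau}(x_0)<I(x_0)\qquad\text{whenever }P\ge2\text{ and }\theta\min(1,\tau)>\theta_1.$$
*In that case the event $\bar w>x_0$ is exponentially more likely under a $\tau$-critical schedule than under OSA or MBA.*

**Interpretation.** Here $\mu=1$, and $\theta_0$ does not depend on $q$. Fix $\theta>\theta_1$. The exponent at $x_0$ is exactly optimal for $\tau\le\theta_0/\theta$, and strictly smaller for every finite $\tau>\theta_1/\theta$. Hence the threshold in Theorem 5 is sharp up to a constant. Every $\tau>0$, including $1/(\mu P)$, loses on some logistic regression problem with two data points. The example needs a very rare outlier, and we make no claim about the size of the loss on typical data.

**Proposition 7 (An adaptive repair).** *Assume A1–A3, and take a $\tau$-critical on-line schedule. Add a round at step $k$ whenever some $w^-_{p,k}$ is farther than $\eta_k^{1/4}$ from the last averaged model. Then $\bar w$ has exponent $I$, and almost surely only finitely many rounds are ever added.*

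## 5 Conclusion

Communication can improve the mean squared error of Local-SGD, but under our assumptions it never improves the tail exponent. It can worsen that exponent exactly when a non-vanishing share of the steps lies in phases of length $\Theta(1/\eta)$. A local test prevents this at negligible cost.

Our proofs use the contraction of every sampled gradient step. We do not treat losses that are strongly convex only on average, such as unregularized least squares, or unbounded noise.

# Appendix

Appendix A reduces the problem to a deterministic recursion. Appendix B proves the upper bounds, C the lower bound, and D the necessity of $\Delta\to0$. Appendices E–G treat critical schedules. In A and B, the constants in $O(\cdot)$ depend only on $\mu,L,M,R$.

## A Reduction to a deterministic recursion

For any law $\nu$ and $\eta\le1/(2L)$, the map $x\mapsto x-\eta G(x,\nu)$ sends $K$ into $K$ and is $(1-\mu\eta)$-Lipschitz. Hence solutions of (2) stay in $K$, and two solutions with the same control approach each other at rate $e^{-\mu s}$. If a control has time average $\nu$ on $[0,\eta]$, then
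$$\|x_\eta-x_0+\eta G(x_0,\nu)\|\le LB\eta^2,\qquad\|x_s-x_0\|\le B\eta\quad(s\le\eta).\tag{4}$$

**Lemma 8 (Summation by parts).** *If $\|a_k\|\le A$ for all $k$, then over any interval of indices,*
$$\Big\|\sum_k\frac{a_{k-1}-a_k}{\eta_k}\Big\|\le\frac{2A}{\eta_n}.$$
*In particular, if $0\le e_k\le A$ and $e_k\le(1-\mu\eta_k)e_{k-1}+\eta_kb_k$, then $\mu\sum e_{k-1}\le\sum b_k+2A/\eta_n$.*

*Proof.* The sum over $j<k\le l$ equals
$$\frac{a_j}{\eta_{j+1}}+\sum_{j<k<l}a_k\Big(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Big)-\frac{a_l}{\eta_l},$$
and $1/\eta_k$ is nondecreasing. For the second claim, divide the recursion by $\eta_k$ and sum. ∎

The ratio $N^t/\tau_t$ lies in $[1/\eta_{k_{t-1}+1},\,1/\eta_{k_t}]$, and the lengths of these intervals sum to at most $1/\eta_n$. Therefore
$$\Delta\le\frac1n\sum_t\frac{\min(\tau_t^2,1)}{\eta_{k_t}}\le\Delta+\varepsilon.\tag{5}$$

Given a schedule and laws $\nu_{p,k}$, the *mean recursion* is (1) with $G(\cdot,\nu_{p,k})$ in place of $g(\cdot,\xi_{p,k})$. We write $x^-_{p,k}$, $x_{p,k}$ and $\bar x$ for its iterates and output, and $\bar H=\frac1T\sum_{p,k}H(\nu_{p,k})$ for its cost.

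**Lemma 9 (Tracking).** *Order the samples by step and then by worker. Let $Q$ be any joint law for them, and let $\nu_{p,k}$ be the conditional law of $\xi_{p,k}$ given the earlier samples. Run the mean recursion with these laws and the realized schedule. Then*
$$\mathbb E_Q\,\frac1T\sum_{p,k}\|w_{p,k-1}-x_{p,k-1}\|^2=O(\varepsilon).$$

*Proof.* Let $e_k=\frac1P\sum_p\mathbb E_Q\|w_{p,k}-x_{p,k}\|^2$. Given the earlier samples, the noise $g(w_{p,k-1},\xi_{p,k})-G(w_{p,k-1},\nu_{p,k})$ is centered and has second moment at most $B^2$. Averaging never increases $\sum_p\|w_p-x_p\|^2$. So $e_k\le(1-\mu\eta_k)e_{k-1}+B^2\eta_k^2$, and Lemma 8 applies. ∎

We use this lemma in two ways.

**Upper bounds.** Take $dQ/d\mathbb P\propto e^{T\langle\theta,\bar w\rangle}$. Then $T\Lambda_n(\theta)=T\,\mathbb E_Q\langle\theta,\bar w\rangle-\mathrm{KL}(Q\|\mathbb P)$. The chain rule gives $\mathrm{KL}(Q\|\mathbb P)=T\,\mathbb E_Q\bar H$. Hence
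$$\Lambda_n(\theta)\le\mathbb E_Q\big[\langle\theta,\bar x\rangle-\bar H\big]+O(\|\theta\|\sqrt\varepsilon).\tag{6}$$
A pointwise bound on $\limsup\Lambda_n$ implies (U) on compact sets, with the Legendre transform of that bound as exponent (Dembo and Zeitouni, 1998, Theorem 4.5.3). Since $\bar w\in K$, this covers all closed sets.

**Lower bounds.** Take deterministic laws $\nu_{p,k}$, and let $Q$ be their product. Suppose that the distance from $\bar x$ to the complement of $\mathcal U$ is bounded away from zero for large $n$. Lemma 9 gives $Q(\bar w\in\mathcal U)\to1$. The data processing inequality gives
$$T\bar H\ge-Q(\bar w\in\mathcal U)\log\mathbb P(\bar w\in\mathcal U)-\log2.$$
Hence
$$\liminf\tfrac1T\log\mathbb P(\bar w\in\mathcal U)\ge-\limsup\bar H.\tag{7}$$

## B Proof of Proposition 2

The constant orbit at $w^\star$ shows that $\Lambda_n(\theta)-\Lambda(\theta)\le R\|\theta\|$. We may therefore assume $\varepsilon\le1$.

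### B.1 The potential

Fix $\theta$. For $x\in K$, let
$$u(x)=\sup\int_0^S\big(\langle\theta,x_s\rangle-H(\nu_s)-\Lambda(\theta)\big)\,ds,$$
where the supremum is over $S\ge0$ and all controls, and $x_s$ solves (2) from $x$.

**Lemma 10.** *The function $u$ is $\|\theta\|/\mu$-Lipschitz, and $0\le u\le R\|\theta\|/\mu$. For every $x\in K$, every law $\nu$ and every $\eta\le1/(2L)$,*
$$\langle\theta,x\rangle-H(\nu)\le\Lambda(\theta)+\frac{u(x)-u(x-\eta G(x,\nu))}{\eta}+O(\|\theta\|\eta).\tag{8}$$
*If $x_1,\dots,x_P\in K$ have mean $\hat x$ and $D^2=\frac1P\sum_p\|x_p-\hat x\|^2$, then*
$$u(\hat x)\le\frac1P\sum_pu(x_p)+\frac{M\|\theta\|}{4\mu^2}D^2.\tag{9}$$

*Proof.* For a fixed control, contraction makes the integral $\|\theta\|/\mu$-Lipschitz in $x$. By (3), it is nonpositive at the starting point of the control's orbit. Together with the choice $S=0$, this proves the first claims.

Placing the constant control $\nu$ on $[0,\eta]$ before an arbitrary control gives
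$$u(x)\ge\int_0^\eta\big(\langle\theta,x_s\rangle-H(\nu)-\Lambda(\theta)\big)ds+u(x_\eta).$$
Now (4) gives (8).

For (9), run one control from each $x_p$ and from $\hat x$, and call the solutions $x_{p,s}$ and $z_s$. Then $\frac1P\sum_p\|x_{p,s}-z_s\|^2\le e^{-2\mu s}D^2$. Let $e_s=\frac1P\sum_px_{p,s}-z_s$, so that $e_0=0$. Write $G'$ for the Jacobian in $x$. Taylor's formula at $z_s$ gives
$$\|\dot e_s+G'(z_s,\nu_s)e_s\|\le\tfrac M2e^{-2\mu s}D^2.$$
Since $G'\succeq\mu\,\mathrm{Id}$, it follows that $\int_0^S\|e_s\|\,ds\le MD^2/(4\mu^2)$. All these solutions have the same cost, so taking the supremum over controls gives (9). ∎

### B.2 Cases (a) and (b)

Apply (8) to each $(x_{p,k-1},\nu_{p,k},\eta_k)$, and average over $p$ and $k$. Use Lemma 8 with $a_k=\frac1P\sum_pu(x_{p,k})$. The only terms left are the changes in the mean of $u$ caused by averaging, and (9) bounds them.

Just before round $t$, every worker is within $\min(B\tau_t,R)$ of the previous average. Thus, for every schedule and all laws,
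$$\langle\theta,\bar x\rangle-\bar H\le\Lambda(\theta)+O(\|\theta\|\varepsilon)+\frac{M\|\theta\|}{4\mu^2n}\sum_t\frac{\min(B\tau_t,R)^2}{\eta_{k_t}}.$$
With (5) and (6), this proves (a). For quadratic losses we may take $M=0$, which proves (b).

### B.3 Cases (c) and (d)

Introduce the ghost iterate $\breve x_k=\frac1P\sum_px_{p,k}$ and the ghost law $\breve\nu_k=\frac1P\sum_p\nu_{p,k}$. Set
$$D_k^2=\frac1P\sum_p\|x_{p,k}-\breve x_k\|^2,\qquad\delta_k^2=\frac1P\sum_p\|\nu_{p,k}-\breve\nu_k\|_1^2\le4.$$
By Pinsker's inequality,
$$\frac1P\sum_pH(\nu_{p,k})=H(\breve\nu_k)+\frac1P\sum_p\mathrm{KL}(\nu_{p,k}\|\breve\nu_k)\ge H(\breve\nu_k)+\frac{\delta_k^2}2.$$

Expand $G(x_{p,k-1},\nu_{p,k})$ at $\breve x_{k-1}$. The deviations $x_{p,k-1}-\breve x_{k-1}$ sum to zero, so we may subtract $G'(\breve x_{k-1},\breve\nu_k)$ from each Jacobian. This gives
$$\|\breve x_k-\breve x_{k-1}+\eta_kG(\breve x_{k-1},\breve\nu_k)\|\le\eta_k\big(L\delta_kD_{k-1}+\tfrac M2D_{k-1}^2\big).$$
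Now apply (8) to the ghost sequence. The Lipschitz bound on $u$ and Lemma 8 yield
$$\langle\theta,\bar x\rangle-\bar H\le\Lambda(\theta)+O(\|\theta\|\varepsilon)+\frac1n\sum_k\Big[\frac{\|\theta\|}\mu\Big(L\delta_kD_{k-1}+\frac M2D_{k-1}^2\Big)-\frac{\delta_k^2}2\Big].\tag{10}$$

**Case (d).** The bracket in (10) is at most $O(\|\theta\|D_{k-1})$. Also
$$D_k\le r_k+\Big(\frac1P\sum_p\|w_{p,k}-x_{p,k}\|^2\Big)^{1/2}.$$
Lemma 9 and (6) finish the proof.

**Case (c).** We have $D_k^2=\frac1{2P^2}\sum_{p,q}\|x_{p,k}-x_{q,k}\|^2$, so a common step with law $\breve\nu_k$ contracts the dispersion. The actual step of worker $p$ differs from the common step by at most $\eta_kB\|\nu_{p,k}-\breve\nu_k\|_1$. Hence
$$D_k\le(1-\mu\eta_k)D_{k-1}+\eta_kB\delta_k,\qquad D_{k_t}=0.\tag{11}$$
Let $\bar D^2=\frac1n\sum_kD_{k-1}^2$, $\bar\delta^2=\frac1n\sum_k\delta_k^2$ and $h=\min(\max_t\tau_t,1/\mu)$. We claim that
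$$\bar D^2\le B^2h^2\bar\delta^2+O(\varepsilon).\tag{12}$$

Suppose first that $h=1/\mu$. By convexity of the square, (11) gives $D_k^2\le(1-\mu\eta_k)D_{k-1}^2+\eta_kB^2\delta_k^2/\mu$. Lemma 8 then gives (12).

Otherwise every $\tau_t$ is at most $h$. Let $S_t=\sum\eta_j\delta_j^2\le4h$, with the sum over phase $t$. By (11) and Cauchy–Schwarz, $D_{k-1}^2\le B^2hS_t$ for each step $k$ of that phase. Moreover,
$$N^tS_t\le\frac{hS_t}{\eta_{k_t}}\le h\sum_{j\in\text{phase }t}\delta_j^2+4h^2\Big(\frac1{\eta_{k_t}}-\frac1{\eta_{k_{t-1}+1}}\Big).$$
Summing over $t$ gives (12).

By Cauchy–Schwarz and (12), the last term of (10) is at most
$$\bar\delta^2\Big[\frac{\|\theta\|}\mu\Big(LBh+\frac{MB^2h^2}2\Big)-\frac12\Big]+O(\|\theta\|\sqrt\varepsilon).$$
This bracket is nonpositive, because $h\le1/\mu$ and $\|\theta\|\mu h\le\theta_0$. Now (6) proves (c). ∎

## C Proof of Theorem 1

For OSA and MBA, (U) follows from Proposition 2(a), since $\Delta\le\varepsilon$.

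For (L), take $x\in\mathcal U$ with $I(x)<\infty$, and let $\gamma>0$. By the Fenchel–Moreau theorem, $I$ is the closed convex envelope of the least orbit cost at a given mean position. So there are finitely many orbits $(m_j,c_j)$ and convex weights $\omega_j$ with
$$\sum_j\omega_jm_j\in\mathcal U,\qquad\sum_j\omega_jc_j\le I(x)+\gamma.$$

Split the $n$ steps into consecutive stretches of lengths $\omega_jn+O(1)$. Let $(z_s,\nu_s)$ be orbit $j$, extended periodically, and put $s_k=\eta_1+\dots+\eta_k$. During stretch $j$, give every worker the law
$$\nu_{p,k}=\frac1{\eta_k}\int_{s_{k-1}}^{s_k}\nu_s\,ds.$$
All workers of the mean recursion then coincide, whatever the schedule.

By (4), the error $e_k=\|x_{p,k}-z_{s_k}\|$ satisfies $e_k\le(1-\mu\eta_k)e_{k-1}+LB\eta_k^2$. By Lemma 8, its sum over the stretch is $O(n\varepsilon)$.

The functions $z_s-m_j$ and $H(\nu_s)-c_j$ have bounded primitives. By Lemma 8 again, their averages over the intervals $[s_{k-1},s_k]$ sum to $O(1/\eta_n)$. Using (4) and the convexity of $H$, we obtain
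$$\bar x\to\sum_j\omega_jm_j,\qquad\limsup\bar H\le\sum_j\omega_jc_j.$$
Apply (7) and let $\gamma\to0$. ∎

We also verify the bound stated after (3). Along an orbit, Pinsker's inequality gives
$$\frac d{ds}\|x_s-w^\star\|\le-\mu\|x_s-w^\star\|+B\sqrt{2H(\nu_s)}\quad\text{a.e.}$$
Integrating over one period gives $\mu\|m-w^\star\|\le B\sqrt{2c}$. This convex lower bound on $c$ passes to the envelope $I$.

## D Proofs of Proposition 3 and Theorem 4

**The assumptions hold.** The gradient is
$$g=\big(b(ab-\sigma\xi),\;a(ab-\sigma\xi)+100\sigma^2(1-1/b)\big).$$
The Hessian has diagonal entries $b^2$ and $a^2+100\sigma^2/b^2$. Its off-diagonal entry $2ab-\sigma\xi$ has modulus at most $9\sigma$ on $K$. The determinant is thus at least $19\sigma^2$ and the trace is at most $5$, which gives A1.

Take $\eta\le1/10$. A step replaces $a$ by a convex combination of $a$ and $\sigma\xi/b\in[-2\sigma,2\sigma]$. The updated $b$ is increasing in $b$. Since $|a(ab-\sigma\xi)|\le10\sigma^2$, it moves inward at $b=1/2$ and at $b=2$. This gives A2.

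**An identity.** Let $\Psi(a,b)=(b^2-a^2)/2$. For every law $\nu$,
$$\langle\nabla\Psi,G(\cdot,\nu)\rangle=100\sigma^2(b-1).$$
One step therefore decreases $\Psi$ by $100\sigma^2\eta_k(b-1)+O(\eta_k^2)$.

Let $V_t^a$ and $V_t^b$ be the variances of the two coordinates across workers just before round $t$. Averaging increases the mean of $\Psi$ by $(V_t^a-V_t^b)/2$. By Lemma 8, the output of any mean recursion satisfies
$$100\sigma^2(\bar b-1)=\frac1{2n}\sum_t\frac{V_t^a-V_t^b}{\eta_{k_t}}+O(\varepsilon).\tag{13}$$

**Part (i).** Taking Dirac laws shows that (13) holds for the algorithm itself, for all values of the samples. Both variances are $O(\min(\tau_t^2,1))$. By (5), $|\bar b-1|=O(\Delta+\varepsilon)$.

**Part (ii).** Let $\delta^2=10^5r/\Delta_0\le1$. In phase $t$, take the longest final run of steps whose duration $h$ is at most $1$. Since $\eta_k\le1/10$, we have $h\ge\frac12\min(\tau_t,1)$.

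Before this run, give every worker the law $\rho$. During it, give $\lfloor P/2\rfloor$ workers the law with mean $\delta$, and the others the law with mean $-\delta$. Bounding entropy by the $\chi^2$ divergence gives $\bar H\le\delta^2$.

During the run, the difference $z=(z^a,z^b)$ between the two groups starts at zero and obeys
$$z_k=(\mathrm{Id}-\eta_kA_k)z_{k-1}+2\eta_k\sigma\delta\,(b,a).$$
Here $A_k$ is an average of Hessians on $K$, and $(a,b)\in K$ is the position of the second group. We deduce, in order:

1. $\|z\|\le5\sigma\delta h$ throughout the run, because $\|\mathrm{Id}-\eta_kA_k\|\le1$.
2. $|z^b|\le h\,(9\sigma\cdot5\sigma\delta+4\sigma^2\delta)=49\sigma^2\delta h\le\sigma\delta h/20$.
3. By induction, $z_k^a\ge(1-4\eta_k)z^a_{k-1}+0.99\,\eta_k\sigma\delta\ge0$. At the end of the run, this gives $z^a\ge0.99\,\sigma\delta(1-e^{-4h})/4\ge\sigma\delta h/5$.

The product of the two group proportions is at least $2/9$. Therefore
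$$V_t^a-V_t^b\ge\frac29\Big(\frac1{25}-\frac1{400}\Big)\sigma^2\delta^2h^2\ge\frac{\sigma^2\delta^2}{480}\min(\tau_t^2,1).$$
By (5) and (13), the mean recursion has $\liminf(\bar b-1)\ge\delta^2\Delta_0/96000>r$. Now (7) proves (ii). ∎

**Proof of Theorem 4.** Sufficiency follows from Theorem 1 and Proposition 2(a).

For necessity, multiplying the losses by $L/5$ is equivalent to multiplying the steps by $L/5$. This changes $\Delta$ and $\varepsilon$ by bounded factors, so we may assume $L=5$ and use the problem of Proposition 3. Part (i) and (L), applied to MBA, show that $I=\infty$ on $\{b>1\}$. If $\Delta\not\to0$, then part (ii) along a subsequence contradicts (U) for the set $\{b\ge1+r\}$. ∎

## E Proof of Theorem 5

In both settings, $\max_tN^t=O(1/\eta_n)=o(n)$. Discard the last phase, and initial phases totalling $o(n)$ steps, so that uniformly over the remaining phases
$$N^t\to\infty,\qquad N^{t+1}/N^t\to1,\qquad N^t\eta_k\to\tau\ \text{ for $k$ in phase $t$}.$$
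The discarded steps add at most $o(1)$ to $\langle\theta,\bar x\rangle-\bar H$. In the lower bound we give them the law $\rho$, at no cost.

**Comparing phases.** Divide $[0,\tau]$ into $N^t$ equal intervals. Match a continuous phase with the discrete phase whose laws are the averages of the controls over these intervals. By (4), each step adds an error of at most
$$B\,|\eta_k-\tau/N^t|+LB(\tau/N^t)^2,$$
and earlier errors are not expanded. From a common starting point, the two phases thus stay within $o(1)$ of each other, uniformly in the controls.

**Upper bound.** Let
$$u_\tau(x)=\sup\sum_j\big(\langle\theta,m_j\rangle-c_j-\Lambda_{P,\tau}(\theta)\big),$$
where the supremum is over finite, possibly empty, sequences of continuous phases started at $x$, and $(m_j,c_j)$ are the means over phase $j$. The endpoint of a phase is $e^{-\mu\tau}$-Lipschitz in its starting point. As in Lemma 10, $u_\tau$ is therefore bounded and Lipschitz, and a phase from $x$ to $x'$ satisfies
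$$\langle\theta,m\rangle-c\le\Lambda_{P,\tau}(\theta)+u_\tau(x)-u_\tau(x').$$

Each discrete phase is matched, at equal cost, by controls that are constant on the $N^t$ intervals. So it satisfies the same inequality up to $o(1)$. Multiply by $N^t$ and sum over phases. In the terms involving $u_\tau$, replace $N^t$ by $\tau/\eta_{k_t}$, at a total cost of $o(n)$. Summation by parts bounds these terms by $O(1/\eta_n)=o(n)$. By (6), $\limsup\Lambda_n\le\Lambda_{P,\tau}$, which gives (U).

**Lower bound.** Repeat a fixed cycle using the matched discrete phases. By convexity of $H$, the cost of each phase does not increase. The endpoint errors satisfy $e_t\le e^{-\mu\tau}e_{t-1}+o(1)$. Consecutive phases have asymptotically equal lengths, and each has $o(n)$ steps.

Over a stretch of $\omega n$ steps, the mean position therefore tends to that of the cycle, and the limiting cost is at most that of the cycle. Combining finitely many cycles as in Appendix C and applying (7) gives (L).

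**Comparison with $I$.** Theorem 1 and the bound (U) just proved give $I_{P,\tau}\le I$, hence $\Lambda_{P,\tau}\ge\Lambda$. Varadhan's lemma gives $\Lambda_n\to\Lambda_{P,\tau}$.

Apply Proposition 2 to the schedule with $N=\lceil\sqrt n\rceil$ and $\eta=\tau/N$. Case (a) gives the stated bound on $\Lambda_{P,\tau}-\Lambda$. Case (c) gives $\Lambda_{P,\tau}(\theta)=\Lambda(\theta)$ when $\|\theta\|\min(1,\mu\tau)\le\theta_0$. If such a $\theta$ lies in $\partial I(x)$, then
$$I(x)=\langle\theta,x\rangle-\Lambda_{P,\tau}(\theta)\le I_{P,\tau}(x).$$

Finally, let $\Sigma(x)$ be the covariance of $g(x,\xi)$, and suppose $\Sigma(w^\star)$ is invertible. By A2, $w^\star$ is then interior to $K$. For $x$ near $w^\star$, let $\nu$ have $\rho$-density
$$1-\langle\Sigma(x)^{-1}F'(x),\,g(x,\xi)-F'(x)\rangle.$$
Then $G(x,\nu)=0$, so $0\le I(x)\le H(\nu)=O(\|x-w^\star\|^2)$. By convexity, the subgradients of $I$ tend to zero as $x\to w^\star$. ∎

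## F Proof of Proposition 6

Let $\psi(x)=1/(1+e^{-x})$. The two sample gradients are
$$g_0(x)=x+\psi(x),\qquad g_1(x)=x-A\psi(-Ax).$$
Let $K$ be the interval between their zeros. It contains $x_0$ and $0$ in its interior, and for large $A$ it lies in $[-1/2,1/4]$. Assumptions A1 and A2 hold with $\mu=1$ and with constants independent of $q$.

Put $\Gamma=g_0-g_1>0$ and $\beta=g_0/\Gamma$. If $\nu_s$ gives mass $\pi_s$ to $\xi=A$, then (2) reads
$$\pi_s=\beta(x_s)+\dot x_s/\Gamma(x_s).\tag{14}$$

**Choice of $A$.** We claim that, for large $A$, the function $\beta$ lies above its tangent at $x_0$ on $K$, and that $\beta'(x_0)>0$ and $\Gamma'(x_0)>0$.

On $[-1/2,-1/8]$, we have $A\beta\to g_0$ in $C^2$ as $A\to\infty$, and $g_0',g_0''>0$. So $\beta$ is increasing and convex there. Also, the tangent of $A\beta$ at $x_0$ converges to that of $g_0$.

On $[-1/8,1/4]$, we have $A\beta\ge\frac A{1+A}g_0$. On this interval $g_0$ is strictly above its tangent at $x_0$, because $g_0'(x)>g_0'(x_0)$ for $|x|<1/4$.

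Finally, $\Gamma'(x_0)=\psi'(x_0)-A^2\psi'(A/4)\to\psi'(x_0)>0$. This proves the claim, and we fix such an $A$.

**The value $I(x_0)$.** Let $\beta_0=\beta(x_0)\in(0,1)$, and view $H$ as a function of $\pi$. Choose $q$ so that
$$\lambda:=H'(\beta_0)=\log\frac{\beta_0(1-q)}{(1-\beta_0)q}=\frac\theta{\beta'(x_0)}.$$
Then $q<\beta_0$, so $F'(x_0)=\Gamma(x_0)(\beta_0-q)>0$ and $w^\star<x_0$.

The last term of (14) integrates to zero on an orbit. Convexity of $H$ and the tangent property of $\beta$ therefore give
$$c\ge H(\beta_0)+\theta(m-x_0)$$
for every orbit, with equality for the constant orbit at $x_0$. Hence $I(x_0)=H(\beta_0)$ and $\theta\in\partial I(x_0)$.

**A cheaper cycle.** Choose $\zeta_1,\dots,\zeta_P$ with mean $0$ and mean square $1$. Let $0<h\le\tau$, and let $v>0$ be small. Keep all workers at $x_0$ for time $\tau-h$. Then move worker $p$ along $x_0+v\zeta_ps$, for $s\in[0,h]$.

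For small $v$, (14) realizes these paths with $\pi_s\in(0,1)$. The workers' mean is always $x_0$, so this is a cycle with $m=x_0$. Its controls are uniform limits of piecewise constant ones. By contraction and lower semicontinuity, its mean cost $c$ is at least $I_{P,\tau}(x_0)$.

With all coefficients evaluated at $x_0$, (14) gives
$$\pi_s-\beta_0=v\zeta_p\Big(\beta's+\frac1\Gamma\Big)+v^2\zeta_p^2\Big(\frac{\beta''s^2}2-\frac{\Gamma's}{\Gamma^2}\Big)+O(v^3).$$
Expand $H$ at $\beta_0$, average over $p$, and integrate over $s$. Then $\tau\,(c-H(\beta_0))$ equals
$$v^2\bigg[\lambda\Big(\frac{\beta''h^3}6-\frac{\Gamma'h^2}{2\Gamma^2}\Big)+\frac1{2\beta_0(1-\beta_0)}\int_0^h\Big(\beta's+\frac1\Gamma\Big)^2ds\bigg]+O(v^3).$$

Since $\Gamma'>0$, there are $h_0\in(0,1]$ and $c_1,c_2>0$, depending only on $A$, such that the bracket is at most $h(c_2-c_1\lambda h)$ for $h\le h_0$. Take
$$h=h_0\min(1,\tau),\qquad\theta_1=\frac{c_2\,\beta'(x_0)}{c_1h_0}.$$
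If $\theta\min(1,\tau)>\theta_1$, the bracket is negative. A small $v$ then gives $I_{P,\tau}(x_0)<I(x_0)$.

For the last assertion, note that $\inf_{x\ge x_0}I=I(x_0)$, because $\theta>0$. Also $\inf_{x>x_0}I_{P,\tau}\le I_{P,\tau}(x_0)$, because $I_{P,\tau}$ is convex and finite on $K$. Theorems 1 and 5 conclude the proof. ∎

## G Proof of Proposition 7

After step $k$, either the workers coincide or they all lie within $\eta_k^{1/4}$ of the last average. Proposition 2(d) gives (U), and Theorem 1 gives (L).

It remains to count the added rounds. Let $Z_k=\frac1P\sum_p\|w^-_{p,k}-w^\star\|^2$. Separate $F'$ from the noise in (1), and recall that averaging does not increase the mean squared distance to $w^\star$. This gives
$$Z_k\le(1-\mu\eta_k)Z_{k-1}+\eta_kY_k+4B^2\eta_k^2,$$
where $Y_k$ is centered given the past and $|Y_k|\le4B\sqrt{Z_{k-1}}$.

Put $\lambda=\mu/(32B^2)$ and $\ell_k=\log\mathbb E\,e^{\lambda Z_k/\eta_k}$. Hoeffding's lemma bounds the conditional expectation of $e^{\lambda Y_k}$ by $e^{\lambda\mu Z_{k-1}/4}$. For large $k$, we have $1/\eta_k-1/\eta_{k-1}\le\mu/4$. Jensen's inequality then gives
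$$\ell_k\le(1-\mu\eta_k/2)\,\ell_{k-1}+\mu\eta_k/8.$$
So $\ell_k$ is bounded. By Markov's inequality and the Borel–Cantelli lemma, $Z_k=O(\eta_k\log k)$ almost surely.

The scheduled rounds are all kept, so the last round $j$ before step $k$ satisfies $k-j=O(k^\alpha)$. Every worker's distance from that average is therefore at most
$$\sqrt{PZ_k}+\sqrt{Z_j}=O\big(\sqrt{\eta_k\log k}\big)=o(\eta_k^{1/4})\quad\text{almost surely.}$$
Hence the test adds only finitely many rounds. ∎
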